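# Age of Information in a Multisource Ber/Geo/1 Preemptive Queue with Source-Dedicated Buffers: A Real-Root Law and a Many-Source Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A slotted link carries Bernoulli updates from $N$ heterogeneous sources and always serves the newest one. Zhang and Chen found the probability mass function (p.m.f.) and average of the per-source age of information (AoI) when service is geometric and preempted updates are lost. We extend their theorem to a link in which source $i$ has a one-update buffer that retains a preempted update with probability $r_i$. Their result is the case $r_i=0$.

For geometric service, their quadratic equation becomes a rational equation whose roots are all real, and the p.m.f. is a positively weighted average of their two-root expressions. If $N\ge2$ and all $r_i>0$, it has exactly $\lfloor e(N-1)!\rfloor$ terms for almost all parameters, although the average AoI takes only $O(N2^N)$ operations to compute. If all $r_i=1$, one scalar equation approximates the average and the distribution for every source, with explicit error bounds valid at every load. The order of the bound for the average is attained at critical load. The underlying generating function is derived for arbitrary service laws.

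## I. Introduction

A vehicle reports several kinds of status to a roadside unit through one transmitter, and the reports are useful only while they are fresh. Freshness is commonly measured by the age of information (AoI), the time since the newest received update of a source was generated [2]. Because the sources compete for the transmitter, such a link is modeled as a multi-source queue.

Bufferless preemptive queues are well understood. In continuous time, average AoIs were obtained in [3], [4] and moment generating functions in [5]. Preemption that depends on the elapsed service time was treated recently in [6]. In discrete time, Akar and Doğan [7] gave a matrix-analytic algorithm. Zhang and Chen [1, Theorem 1] solved the multi-source Ber/Geo/1/1 preemptive system explicitly, expressing the p.m.f. through the two roots of a quadratic. That theorem was extended to truncated retransmissions in [8]. In [1] and [8], a preempted update is lost even if it is still the newest update of its source.

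A natural remedy is to store the newest update of each source [9], but the state of the transmitter then grows rapidly with $N$. Two-source systems were analysed in [10], [11]. Maatouk, Assaad and Ephremides [12] found the average AoI for $N$ streams with fixed priorities and identical rates, and showed that buffers can increase it. Gamgam and Akar [13] computed AoI distributions numerically, using Markov fluid queues, for two policies that serve the sources in order of waiting or of last service.

We add source-dedicated buffers to the system of [1] and keep its admission rule and its newest-first order. To our knowledge, no exact AoI law has been published for this discipline with an arbitrary number of heterogeneous sources. The contributions are as follows.

- For arbitrary service laws and retention probabilities, we obtain the AoI generating function from a recursion over subsets of sources (Lemmas 1 and 2). It contains the AoI laws of [1] and [8].
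- For geometric service, we prove that all characteristic roots are real and give the p.m.f. and the average (Theorem 1). We also determine when the tail decay rate is optimal (Corollary 1) and, for positive retention probabilities, the generic number of terms (Theorem 2).
- For geometric service and full retention, we approximate the AoI of all sources through one scalar equation (Theorem 3). The error is $O(N^{-1/2})$ when all admission probabilities are of order $1/N$ and the success probabilities stay away from $0$ and $1$.

The main step is to compute the probability of an idle slot by subtracting the probabilities that each possible update is in service. An update in service has seen no later update of its own source, so every subtracted term involves one source fewer.

The other tools have classical origins. Busy-cycle arguments and the scalar busy-period equation go back to Kendall and Takács (see [14]). Lemma 2 has the same form as the bufferless formulas in [4], [5], [8]. The interlacing induction is in the style of Heilmann and Lieb [15].

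Section II describes the model and Section III derives the results. Section IV gives numerical examples and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

Time is slotted and the sources form the set $\mathcal N=\{1,\dots,N\}$. At the end of slot $t$, at most one update is admitted, with time stamp $t$. Let the *mark* $A_t$ be its source, with $A_t=0$ if there is none. The marks are i.i.d. with
$$\Pr\{A_t=i\}=p_i>0,\qquad p:=\sum_{i\in\mathcal N}p_i<1,\qquad p_0:=1-p .$$
In [1], the sources generate updates independently, one of the simultaneous updates is selected uniformly, and the rest are dropped. This is the case where $p_i$ is given by [1, Eq. (4)].

Each update of source $i$ carries an independent copy of a pair $(X_i,I_i)$. It needs $X_i\in\{1,2,\dots\}$ slots of transmission, after which it leaves, and it is delivered if $I_i=1$. We assume $\Pr\{I_i=1\}>0$. *Geometric service* means
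$$I_i=1,\qquad \Pr\{X_i=k\}=\gamma_i\bar\gamma_i^{\,k-1},\qquad 0<\gamma_i<1,\qquad \bar\gamma_i:=1-\gamma_i .$$
In that case the load is $\rho:=\sum_jp_j/\gamma_j$, which may exceed one.

The stored updates form a stack with the newest on top. It evolves by three rules.

1. In each slot the top update, if any, is transmitted. If this completes its service, it leaves just before the slot ends. Interrupted service is resumed.
2. If $A_t=j\ne0$, any stored update of source $j$ is deleted and the new update is put on top.
3. If $A_t=j\ne0$ and the update transmitted in slot $t$ is unfinished and belongs to a source $k\ne j$, then that update is retained with probability $r_k\in[0,1]$, independently of everything else. Otherwise it is dropped.

Each source thus has at most one stored update. Geometric service with all $r_k=0$ is the system of [1].

Let $U_i(t)$ be the largest stamp of a source-$i$ update delivered in a slot before slot $t$. The AoI, its p.m.f. and its average are
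$$\Delta_i(t):=t-U_i(t)\ge2,\qquad \pi_i(n):=\Pr\{\Delta_i=n\},\qquad \overline\Delta_i:=\mathbb E[\Delta_i].\tag{1}$$

Updates with stamps at least $u$ lie above all older updates, and no rule makes their treatment depend on the older ones. This gives the following property.

**(P)** *The updates with stamps at least $u$ evolve exactly as in a system whose stack is empty in slot $u$.*

Property (P) defines the fate of every update on the two-sided time axis. The resulting AoI process is a shift-invariant function of an i.i.d. sequence, so it is stationary and ergodic. Under any initial condition, $\Delta_i$ agrees with this process once a newly admitted source-$i$ update has been delivered.

An update delivered in the bufferless system sees no admission during its service, so it is delivered in the same slot for any $r_1,\dots,r_N$. Retention therefore never makes any AoI larger than in the bufferless system.

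## III. P.M.F. and Average of the Per-Source AoI

We first introduce cycles in which only some sources are admitted, and use them to describe the life of an update. This leads to a recursion and to the AoI generating function. Subsections A–C allow arbitrary service laws, while Subsections D and E assume geometric service.

### A. Definition of the Restricted Cycles

Call a slot *idle* if the stack is empty at its beginning. Suppose slot $1$ is idle, and let $1+\Lambda$ be the next idle slot. For $S\subseteq\mathcal N$, put $c_S:=p_0+\sum_{j\in S}p_j$ and
$$H_S(z):=\mathbb E\big[z^\Lambda;\ \Lambda<\infty,\ A_1,\dots,A_\Lambda\in S\cup\{0\}\big].\tag{2}$$
Let $b_S(n)$ be the probability that slot $n+1$ is idle and $A_1,\dots,A_n\in S\cup\{0\}$. The system regenerates at idle slots, so
$$\sum_{n\ge0}b_S(n)z^n=\frac1{1-H_S(z)}.\tag{3}$$
Note that $\Lambda=1$ if and only if $A_1=0$. We write $S\setminus j$ for $S\setminus\{j\}$.

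### B. Transmission Slots of an Update

For $j\notin S$, define
$$h_{j,S}(z):=(1-r_j)p_0z+r_jH_S(z),$$
$$W_j(v):=\sum_{k\ge1}\Pr\{X_j\ge k\}v^{k-1},\qquad D_j(v):=\sum_{k\ge1}\Pr\{X_j=k,\,I_j=1\}v^{k-1}.$$

Tag a source-$j$ update with stamp $u$. By (P), the newer updates form a copy of the system that is idle in slot $u+1$. While the tagged update is stored, it is transmitted exactly in the idle slots of this copy.

Suppose it is unfinished after one of these transmissions, and consider the following cycle of the copy, with marks restricted to $S\cup\{0\}$. If the first mark is $0$, the cycle has length one and the update survives. Otherwise it survives with probability $r_j$. Survival through one cycle therefore has generating function
$$p_0z+r_j\big(H_S(z)-p_0z\big)=h_{j,S}(z).$$

The $k$-th transmission requires $X_j\ge k$ and survival through $k-1$ independent cycles. Hence
$$\sum_{n\ge0}\Pr\big\{\text{transmitted in slot }u+1+n,\ A_{u+1},\dots,A_{u+n}\in S\cup\{0\}\big\}z^n=W_j\big(h_{j,S}(z)\big).\tag{4}$$
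A source-$i$ update can be delivered only if no further mark $i$ occurs first. Thus, if $g_{i,T}$ is the probability that it is delivered in slot $u+T$, then
$$g_i(z):=\sum_{T\ge1}g_{i,T}z^T=zD_i\big(h_{i,\mathcal N\setminus i}(z)\big).\tag{5}$$

### C. Cycle Recursion and Stationary Equation of the AoI

**Lemma 1.** *For every $S\subseteq\mathcal N$ and $|z|<1$, and also for $z=1$ if $S\ne\mathcal N$,*
$$\frac{1-c_Sz}{1-H_S(z)}=1-z\sum_{j\in S}p_jW_j\big(h_{j,S\setminus j}(z)\big).\tag{6}$$
*This determines all $H_S$, starting from $H_\emptyset(z)=p_0z$.*

*Proof.* The event $A_1,\dots,A_n\in S\cup\{0\}$ has probability $c_S^n$. On this event, either slot $n+1$ is idle, or exactly one update is transmitted in it. That update has a source $j\in S$ and a stamp $m\in\{1,\dots,n\}$, and by rule 2 the marks $A_{m+1},\dots,A_n$ differ from $j$. By (P), its fate is independent of the earlier marks. Eq. (4) gives
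$$c_S^n=b_S(n)+\sum_{j\in S}\sum_{m=1}^nc_S^{m-1}p_j\,[z^{n-m}]\,W_j\big(h_{j,S\setminus j}(z)\big).$$
Multiply by $z^n$, sum over $n\ge0$, and use (3). All the series converge when $c_S|z|<1$. ∎

**Lemma 2.** *For arbitrary service laws and retention probabilities,*
$$\mathbb E[z^{\Delta_i}]=\frac{p_izg_i(z)}{1-z+p_ig_i(z)},\qquad \overline\Delta_i=\frac1{p_ig_i(1)}+1.\tag{7}$$

*Proof.* Let $u=t-n$. We have $\Delta_i(t)=n$ exactly when, for some $T\in\{1,\dots,n-1\}$, both of the following hold:

- $A_u=i$, and this update is delivered in slot $u+T$;
- no source-$i$ update with stamp at least $u+T$ is delivered before slot $t$.

Here we used that the first event excludes source-$i$ stamps strictly between $u$ and $u+T$. The first event depends only on the data attached to stamps $u,\dots,u+T-1$. The second is $\{\Delta_i(t)>n-T\}$ and, by (P), depends only on later stamps. Therefore
$$\pi_i(n)=p_i\sum_{T=1}^{n-1}g_{i,T}\Pr\{\Delta_i>n-T\}.$$
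Put $Y(z):=\sum_{m\ge0}\Pr\{\Delta_i>m+1\}z^m$. The last equation says that $1-(1-z)Y=p_ig_iY$, that is,
$$Y(z)=\frac1{1-z+p_ig_i(z)}.\tag{8}$$
Since $g_i(1)\ge D_i(p_0)>0$, letting $z\uparrow1$ shows that the average is finite and given by (7). The generating function of $\Delta_i$ is $zp_ig_iY$. ∎

For example, take $r_i=0$, with success probability $\gamma_i$ per attempt and at most $L_i$ attempts. Then $g_i(z)=\gamma_iz\,(1-(\bar\gamma_ip_0z)^{L_i})/(1-\bar\gamma_ip_0z)$, and (7) is [8, Theorem 1].

### D. Characteristic Roots, P.M.F. and Average

From now on service is geometric, so $W_j(v)=1/(1-\bar\gamma_jv)$ and $D_j=\gamma_jW_j$. With $x=1/z$, define
$$K_S(x):=xH_S(1/x),\qquad R_S(x):=\frac1{x-K_S(x)}=\sum_{n\ge0}\frac{b_S(n)}{x^{n+1}},$$
$$\lambda_{j,S}(x):=\bar\gamma_j\big[(1-r_j)p_0+r_jK_S(x)\big].$$
Eq. (6) becomes
$$(x-c_S)R_S(x)=1-\sum_{j\in S}\frac{p_j}{x-\lambda_{j,S\setminus j}(x)},\tag{9}$$
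so all these functions are rational. The stack is in general not a reversible Markov chain, but their poles are nevertheless real.

**Lemma 3.** *Let $S\subseteq\mathcal N$.*

*(a) $R_S$ vanishes at infinity. Its poles are simple, have positive residues, lie in $(0,c_S]$, and include $c_S$.*

*(b) Let $j\notin S$. The poles of $\lambda_{j,S}$ and of $1/(x-\lambda_{j,S})$ are simple, have positive residues, and lie in $(0,c_S)$. Moreover,*
$$\lambda_{j,S}(\infty)=\bar\gamma_jp_0,\qquad \lambda_{j,S}(0)>0,\qquad \lambda_{j,S}(x)\le\bar\gamma_jc_S\ \text{ for }x\ge c_S .$$
*If $r_j>0$ and $R_S$ has $m$ poles, these two functions have $m-1$ and $m$ poles respectively.*

Lemma 3 is proved in Appendix A.

For nonempty $F\subseteq\mathcal N$, let $\psi(F):=1-H_{\mathcal N\setminus F}(1)$. This is the probability that a cycle contains a mark from $F$. Setting $x=1$ in (9) gives
$$\frac{\sum_{k\in F}p_k}{\psi(F)}=1-\sum_{j\in\mathcal N\setminus F}\frac{p_j}{\gamma_j+\bar\gamma_j\big[(1-r_j)p+r_j\psi(F\cup\{j\})\big]},\tag{10}$$
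which starts from $\psi(\mathcal N)=p$. Write $\psi_i:=\psi(\{i\})\in[p_i,p]$ and $\lambda_i:=\lambda_{i,\mathcal N\setminus i}$. Let $s_1<\dots<s_{M_i-1}$ be the poles of $\lambda_i$, with $M_i=1$ if there are none.

**Theorem 1.** *Assume geometric service and arbitrary $r_1,\dots,r_N\in[0,1]$. The equation*
$$x^2-\big(1-\gamma_ip_i+\lambda_i(x)\big)x+\lambda_i(x)=0\tag{11}$$
*has exactly $M_i+1$ roots, counted with multiplicity. They are real and satisfy*
$$0<\alpha_1<s_1<\alpha_2<\dots<s_{M_i-1}<\alpha_{M_i}\le1-p_i\le\beta_i<1 .$$
*The p.m.f. and average of the AoI of source $i$ are*
$$\pi_i(n)=\gamma_ip_i\sum_{l=1}^{M_i}a_l\,\frac{\beta_i^{\,n-1}-\alpha_l^{\,n-1}}{\beta_i-\alpha_l},\qquad n\ge2,\tag{12}$$
$$\overline\Delta_i=\frac{\gamma_i+(1-\gamma_i)\big[(1-r_i)p+r_i\psi_i\big]}{\gamma_ip_i}+1.\tag{13}$$
*The weights $a_l:=\prod_k(\alpha_l-s_k)\big/\prod_{k\ne l}(\alpha_l-\alpha_k)$ are positive and sum to one. If $\alpha_{M_i}=\beta_i$, the last quotient in (12) is read as $(n-1)\beta_i^{\,n-2}$.*

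*Proof.* Put $c=1-p_i$, $s_0=0$ and
$$\chi(x):=x-\lambda_i(x)-\frac{\gamma_ip_ix}{1-x}.$$
The left side of (11) is $(x-1)\chi(x)$. Multiplied by $\prod_{k\ge1}(x-s_k)$, it becomes a monic polynomial of degree $M_i+1$.

By Lemma 3, $\chi(0)<0$, and $\chi$ tends to $+\infty$ just to the left of each pole $s_k$ and to $-\infty$ just to its right. Hence there is a root in each interval $(s_{l-1},s_l)$ with $1\le l<M_i$.

On $(s_{M_i-1},1)$, the function $\chi$ is negative near both ends, whereas $\chi(c)=\bar\gamma_ic-\lambda_i(c)\ge0$. This interval therefore contains two roots $\alpha_{M_i}\le c\le\beta_i$, counted with multiplicity. We have found $M_i+1$ roots, so there are no others.

Since $g_i=\gamma_i/(x-\lambda_i(x))$, Eq. (7) and partial fractions give
$$\mathbb E[z^{\Delta_i}]=\frac{\gamma_ip_i}{(x-1)\chi(x)}=\frac{\gamma_ip_i}{x-\beta_i}\cdot\frac{\prod_{k\ge1}(x-s_k)}{\prod_l(x-\alpha_l)}=\gamma_ip_i\sum_l\frac{a_lz^2}{(1-\beta_iz)(1-\alpha_lz)}.\tag{14}$$
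The numerator and denominator of $a_l$ each have $M_i-l$ negative factors, so $a_l>0$. Comparing leading coefficients gives $\sum_la_l=1$. Extracting the coefficient of $z^n$ proves (12). Finally, (13) follows from (7) and $g_i(1)=\gamma_i/(1-\lambda_i(1))$. ∎

If $r_i=0$, then $\lambda_i$ is the constant $(1-\gamma_i)(1-p)$ and $M_i=1$. Eqs. (11)–(13) then reduce to [1, Theorem 1].

By (12), $\Pr\{\Delta_i>n\}^{1/n}\to\beta_i$. No transmitter fed by the same admitted updates can achieve a rate below $1-p_i$, since $n$ consecutive marks avoid $i$ with probability $(1-p_i)^n$. The next result says when this limit is reached.

**Corollary 1.** *Assume geometric service, and let $w_i$ be the residue of $R_{\mathcal N\setminus i}$ at $1-p_i$.*

*(a) If $r_i=1$, then $\beta_i=1-p_i$ if and only if $(1-p_i)w_i\ge\bar\gamma_ip_i/\gamma_i$. This holds whenever $\rho\le1$.*

*(b) If $r_i<1$ and $N\ge2$, then $\beta_i>1-p_i$.*

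*Proof.* Let $c=1-p_i$. Since $c$ is a pole of $R_{\mathcal N\setminus i}$, we have $K_{\mathcal N\setminus i}(c)=c$. Hence $\chi(c)=\bar\gamma_i(1-r_i)(p-p_i)$, which proves (b).

If $r_i=1$, then $c$ is one of the two largest roots, and it equals $\beta_i$ exactly when $\chi'(c)\le0$. From $K_{\mathcal N\setminus i}'(c)=1-1/w_i$ we get
$$\chi'(c)=\frac{\bar\gamma_i}{w_i}-\frac{\gamma_ic}{p_i},$$
which gives the criterion. By (9) and Lemma 3(b),
$$cw_i\ge c-\sum_{j\ne i}\frac{p_j}{\gamma_j}=1-\rho+\frac{\bar\gamma_ip_i}{\gamma_i},$$
so $\rho\le1$ is sufficient. ∎

**Theorem 2.** *Assume geometric service and $N\ge2$, and fix $r_1,\dots,r_N\in(0,1]$. Then $M_i\le\lfloor e(N-1)!\rfloor$, with equality for Lebesgue-almost all $(p_j,\gamma_j)_{j\in\mathcal N}$. Every discrete phase-type representation of $\Delta_i$ has at least $M_i+1$ phases.*

Theorem 2 is proved in Appendix B. An absorbing Markov chain for the AoI thus needs factorially many states for almost all parameters. In contrast, (10) gives all $N$ averages in $O(N2^N)$ arithmetic operations. If the sources form classes of identical sources with sizes $N_1,N_2,\dots$, at most $\prod_k(N_k+1)$ values of $\psi$ are needed.

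### E. P.M.F. and Average with Many Sources

For large heterogeneous systems, (10) can be replaced by one scalar equation. Put $\xi^*=0$ if $\rho\le1$. If $\rho>1$, let $\xi^*$ be the unique solution in $(0,p)$ of
$$\sum_{j\in\mathcal N}\frac{p_j}{\gamma_j+\bar\gamma_j\xi}=1.\tag{15}$$
It exists because the left side decreases from $\rho$ at $\xi=0$ to a value below one at $\xi=p$. With $\hat p:=\max_{j\in\mathcal N}p_j$ and $\kappa:=\min_j\bar\gamma_j$, define
$$\nu_i:=\frac{\gamma_ip_i}{\gamma_i+\bar\gamma_i\xi^*},\qquad \varepsilon_i:=\sqrt{\frac{\hat p}{\kappa}\Big(1+\ln\frac{\hat p}{p_i}\Big)} .$$

**Theorem 3.** *Assume geometric service and $r_j=1$ for all $j$. For every $N$, every load and every source $i$,*
$$|\psi_i-\xi^*|\le2\varepsilon_i,\qquad \big|\nu_i(\overline\Delta_i-1)-1\big|\le\frac{2\bar\gamma_i}{\gamma_i}\,\varepsilon_i,\tag{16}$$
$$\sup_{n\ge1}\Big|\Pr\{\Delta_i>n\}-(1-\nu_i)^{n-1}\Big|\le\frac{12\bar\gamma_i}{\gamma_i}\,\varepsilon_i.\tag{17}$$
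*The order of the bounds in (16) is attained at critical load: if $\gamma_j=\gamma$ and $p_j=\gamma/N$ for all $j$, then $(\psi_i-\xi^*)/\varepsilon_i\to\sqrt{2\gamma/\pi}$ as $N\to\infty$.*

Theorem 3 is proved in Appendix C. Up to the stated error, full retention replaces $p$ in the average of [1] by $\xi^*$. This quantity is zero until the load reaches one and positive beyond it.

## IV. Numerical Results

The values below are direct evaluations of the formulas, with all $r_j=1$. No simulation is involved.

*The p.m.f.* Let $N=2$, $p_1=p_2=1/4$ and $\gamma_1=\gamma_2=1/2$. Then
$$\lambda_1(x)=\frac14+\frac{1}{32(x-1/2)},\qquad \beta_1=\frac34,\qquad \alpha_{1,2}=\frac{7\mp\sqrt{17}}{16},\qquad a_{1,2}=\frac12\pm\frac1{2\sqrt{17}} .$$
Eq. (12) gives $\pi_1(2)=1/8$, $\pi_1(3)=9/64$ and $\pi_1(4)=67/512$. The average is $6.5$, against $7$ without buffers. The tail decay rate falls from $(9+\sqrt{17})/16\approx0.820$ to the optimal value $0.75$.

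*A source with a weak channel.* Let $N=2$, $p_1=\gamma_1=\delta$, $p_2=1/4$ and $\gamma_2=1/2$. Eq. (10) gives
$$\psi_1=\frac{p_1(\gamma_2+\bar\gamma_2p)}{\gamma_2+\bar\gamma_2p-p_2}.$$
As $\delta\to0$, we have $\overline\Delta_1\sim8/(3\delta)$ with buffers and $\overline\Delta_1\sim1/(4\delta^2)$ without them, so the gain is unbounded. At $\delta=0.01$ the two averages are about $265$ and $2675$.

*An overloaded link.* Let the sources be identical, with $p=3/4$ and $\gamma_j=1/2$. For $N=1,2,3,4$, Eq. (10) gives
$$\psi_i=\frac34,\qquad \frac{21}{32},\qquad \frac{17}{28},\qquad \frac{3399}{5888}\approx0.577 .$$
By Theorem 3, the sequence converges to $\xi^*=1/2$.

## V. Conclusions

The AoI law of the multi-source Ber/Geo/1/1 preemptive system extends to source-dedicated buffers with arbitrary retention probabilities. The characteristic roots remain real, and the p.m.f. is a weighted average of two-root expressions. With full retention, every source has the optimal tail decay rate when the load is at most one, and one scalar equation describes large systems with explicit error bounds. The generating function holds for all service laws, whereas Theorems 1–3 are proved only for geometric service. Exact evaluation by our recursion remains exponential in $N$ for fully heterogeneous sources.

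## Appendix

### A. Proof of Lemma 3

We use induction on $|S|$. Part (a) holds for $R_\emptyset=1/(x-p_0)$.

*Part (a) for $S$ implies part (b) for $S$.* Let $R_S$ have $m$ poles. Between consecutive poles it decreases strictly from $+\infty$ to $-\infty$. This gives $m-1$ simple zeros in $(0,c_S)$, and there are no others because its numerator has degree $m-1$.

These zeros are the poles of $K_S=x-1/R_S$, and the residues $-1/R_S'$ are positive. Also,
$$K_S(\infty)=p_0,\qquad K_S(0)=-1/R_S(0)>0,\qquad K_S(c_S)=c_S,$$
and $K_S$ is nonincreasing on $[c_S,\infty)$. Since $p_0\le c_S$, all claims about $\lambda_{j,S}$ follow.

Let $f=x-\lambda_{j,S}$. Then $f'\ge1$ on the real line away from the poles, $f(0)<0$, and $f(c_S)\ge\gamma_jc_S>0$. Moreover, $f$ tends to $+\infty$ just to the left of each pole and to $-\infty$ just to its right. So $f$ has one simple zero in each of the intervals into which its poles cut $(0,c_S)$. The number of these intervals is the degree of the numerator of $f$, so there are no other zeros. The residues of $1/f$ are $1/f'>0$.

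*Part (b) for all $S\setminus j$ implies part (a) for $S$.* Write
$$\frac1{x-\lambda_{j,S\setminus j}(x)}=\sum_l\frac{v_{j,l}}{x-\theta_{j,l}},\qquad v_{j,l}>0,\quad 0<\theta_{j,l}<c_S .$$
Eq. (9) gives, for a constant $w$,
$$R_S(x)=\frac{w}{x-c_S}+\sum_{j\in S}\sum_l\frac{p_jv_{j,l}}{(c_S-\theta_{j,l})(x-\theta_{j,l})}.\tag{18}$$
It remains to show that $w>0$. Expanding (18) in powers of $1/x$ shows that $w=\lim_nb_S(n)/c_S^n$. Any stack is emptied by $N$ consecutive slots with zero marks and no failed transmission. Thus, for $n\ge N$,
$$b_S(n)\ge c_S^{\,n-N}\big(p_0\min_j\gamma_j\big)^N,$$
and $w>0$. ∎

### B. Proof of Theorem 2

Let $m_0=1$ and $m_n=1+nm_{n-1}$, so that $m_n=\sum_{k=0}^nn!/k!=\lfloor e\,n!\rfloor$ for $n\ge1$. By (18) and Lemma 3(b), $R_S$ has at most $m_{|S|}$ poles, and $M_i$ is the number of poles of $R_{\mathcal N\setminus i}$. This proves the upper bound.

Now treat $p_0,\dots,p_N,\bar\gamma_1,\dots,\bar\gamma_N$ as independent indeterminates. Define polynomials by $P_\emptyset=x-p_0$, $Q_\emptyset=1$, and
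$$E_{j,S}=xQ_S-\bar\gamma_j\big[(1-r_j)p_0Q_S+r_j(xQ_S-P_S)\big],\qquad j\notin S,$$
$$P_S=(x-c_S)\prod_{j\in S}E_{j,S\setminus j},\qquad Q_S=\prod_{j\in S}E_{j,S\setminus j}-\sum_{j\in S}p_jQ_{S\setminus j}\prod_{k\in S\setminus j}E_{k,S\setminus k}.$$
By (9), $R_S=Q_S/P_S$ and $1/(x-\lambda_{j,S})=Q_S/E_{j,S}$.

By induction, $P_S$, $xQ_S$ and $E_{j,S}$ are monic in $x$ of degree $m_{|S|}$ and homogeneous in $(x,p_0,\dots,p_N)$. The coefficients of $P_S$ and $Q_S$ involve only $p_0$ and the parameters of sources in $S$. If $\tau$ denotes the sum of the roots in $x$, the definitions give
$$\tau(P_S)=c_S+\sum_{j\in S}\tau(E_{j,S\setminus j}),\qquad \tau(xQ_S)=\tau(P_S)-p_0,\qquad \tau(E_{j,S})=\tau(P_S)-\gamma_jp_0 .$$
Hence $p_k$ has a positive coefficient in $\tau(E_{j,S})$ for every $k\in S$. For distinct $j,k\in S$, it follows that $E_{j,S\setminus j}$ involves $p_k$ while $E_{k,S\setminus k}$ does not. These two polynomials are therefore different.

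We prove by induction that $R_S$ has $m_{|S|}$ poles for almost all admissible parameters. This is clear for $S=\emptyset$. Assume it for every $S\setminus j$. By Lemma 3(b), at almost every parameter point $Q_{S\setminus j}/E_{j,S\setminus j}$ has $m_{|S|-1}$ distinct positive poles. At such a point, $E_{j,S\setminus j}$ and $xQ_{S\setminus j}$ have no common root.

This implies that $E_{j,S\setminus j}$ is irreducible as a real polynomial in all its variables. Indeed, in a nontrivial factorization both factors can be taken monic in $x$ and of positive degree in $x$. The product has degree at most one in $\bar\gamma_j$, so one factor is free of $\bar\gamma_j$. Setting $\bar\gamma_j=0$ shows that this factor also divides $xQ_{S\setminus j}$, which would give a common root at every parameter point.

The polynomials $E_{j,S\setminus j}$, $j\in S$, are thus distinct, monic and irreducible, so their pairwise resultants in $x$ are nonzero polynomials. The resultants are homogeneous in $(p_0,\dots,p_N)$, so they do not vanish identically on $p_0+\dots+p_N=1$. Outside a null set, the numbers $\theta_{j,l}$ in (18) are therefore all distinct, and $R_S$ has $1+|S|m_{|S|-1}=m_{|S|}$ poles.

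Finally, there is no cancellation in the product form in (14), by interlacing. As a function of $z$ in lowest terms, $\mathbb E[z^{\Delta_i}]$ thus has a denominator of degree $M_i+1$. A phase-type law with transient matrix $\mathbf T$ has a generating function with denominator $\det(\mathbf I-z\mathbf T)$, whose degree is at most the number of phases. ∎

### C. Proof of Theorem 3

Fix $i$, and write $\varepsilon=\varepsilon_i$ and $\ell=1+\ln(\hat p/p_i)\ge1$. Then $\kappa\varepsilon^2=\hat p\ell\ge p_i$. Sums over $j\ne i$ or $k\ne i$ run over $\mathcal N\setminus i$.

*Step 1: An auxiliary root.* Let
$$\Phi(\xi):=p_i+\sum_{j\ne i}\frac{p_j\xi}{\gamma_j+\bar\gamma_j\xi}-\xi .$$
On $(0,1]$, the ratio $\Phi(\xi)/\xi$ decreases strictly from $+\infty$, and $\Phi(p)\le0$. So $\Phi$ has a unique zero $\xi_i$ there, and $\xi_i\le p$. For $0<\xi\le\xi_i$,
$$\frac{\Phi(\xi)}{\xi}=(\xi_i-\xi)\Big[\frac{p_i}{\xi\xi_i}+\sum_{j\ne i}\frac{p_j\bar\gamma_j}{(\gamma_j+\bar\gamma_j\xi)(\gamma_j+\bar\gamma_j\xi_i)}\Big].$$
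The bracket is at least $\kappa\big[p_i/\xi_i+\sum_{j\ne i}p_j/(\gamma_j+\bar\gamma_j\xi_i)\big]=\kappa$. Hence
$$\Phi(\xi)\ge\kappa\,\xi(\xi_i-\xi),\qquad 0<\xi\le\xi_i.\tag{19}$$

The definition of $\xi^*$ gives $\Phi(\xi^*)>0$, and $\Phi(\xi)\le p_i$ for $\xi\ge\xi^*$. Thus $\xi^*<\xi_i$, and (19) at $\xi=(\xi^*+\xi_i)/2$ gives $\kappa(\xi_i-\xi^*)^2/4\le p_i$. Therefore
$$\xi^*\le\xi_i\le\xi^*+2\varepsilon.\tag{20}$$

*Step 2: Comparison of $\psi_i$ with $\xi_i$.* We show that
$$\xi_i-2\varepsilon\le\psi_i\le\xi_i.\tag{21}$$
By its definition, $\psi(F)$ is nondecreasing in $F$. Using $\psi(\{i,j\})\ge\psi_i$ in (10) gives $\Phi(\psi_i)\ge0$, which is the upper bound.

The lower bound is trivial if $\xi_i\le2\varepsilon$. Otherwise put $\xi=\xi_i-\varepsilon=v\varepsilon$, where $v>1$. Define
$$y_j:=1-\frac{\xi}{\gamma_j+\bar\gamma_j\xi}\in(0,1),\qquad \varphi(\sigma):=\prod_{j\in\sigma}y_j,\qquad \eta:=\frac{\hat p}{p_i}\,e^{-1-\Phi(\xi)/\hat p},$$
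where $\sigma$ is the ordered list of sources in the stack. Under geometric service, this list is a Markov chain.

Let $\sigma$ be nonempty and not contain $i$. Let $\sigma'$ be the list after the transmission, and $\sigma''$ the list after the following mark $A$. Since $\gamma_j/y_j+\bar\gamma_j=1/(1-\xi)$ for every $j$,
$$\mathbb E[\varphi(\sigma')]=\frac{\varphi(\sigma)}{1-\xi}.$$
A mark $k\notin\{0,i\}$ multiplies $\varphi$ by $y_k$ if $k\notin\sigma'$, and leaves it unchanged otherwise. Also, $p_i+\sum_{k\ne i}p_k(1-y_k)=\xi+\Phi(\xi)$. Hence
$$\mathbb E\big[\varphi(\sigma'');A\ne i\,\big|\,\sigma'\big]=\varphi(\sigma')\Big[1-\xi-\Phi(\xi)+\sum_{k\in\sigma'}p_k(1-y_k)\Big].$$
The last sum is at most $\hat p\ln(1/\varphi(\sigma'))$, and
$$\max_{t>0}\ t\big[\hat p\ln(1/t)-\Phi(\xi)\big]=p_i\eta .$$
So the conditional expectation is at most $(1-\xi)\varphi(\sigma')+p_i\eta$. It follows that
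$$\mathbb E\big[\varphi(\sigma'')+\eta;\ A\ne i\big]\le\varphi(\sigma)+\eta .$$

Thus $\varphi+\eta$, set to zero at the first mark $i$ and stopped at the first idle slot, is a nonnegative supermartingale. Starting from a single update of source $k$, an idle slot precedes mark $i$ with probability at most $(y_k+\eta)/(1+\eta)$. Conditioning on the first mark of a cycle gives
$$\psi_i\ge p_i+\sum_{k\ne i}\frac{p_k(1-y_k)}{1+\eta}\ge\frac{\xi+\Phi(\xi)}{1+\eta}\ge\xi-\xi\eta .$$
By (19), $\Phi(\xi)/\hat p\ge v\ell$. Therefore $\xi\eta\le\varepsilon v\,e^{-2-(v-1)\ell}\le\varepsilon$, which proves (21). Eqs. (13), (20) and (21) now give (16).

*Step 3: A derivative bound.* Write $H=H_{\mathcal N\setminus i}$ and $c=1-p_i$, and let $z_1=1+p_i/(2c)\le1/c$. Consider a second system, denoted by tildes, with the same success probabilities and with
$$\tilde p_i=p_i/2,\qquad \tilde p_j=z_1p_j\quad\text{for } j\in\{0\}\cup(\mathcal N\setminus i).$$
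These probabilities sum to one. The probability of a cycle of length $\Lambda$ without mark $i$ is multiplied by $z_1^\Lambda$, so $H(z_1)=1-\tilde\psi_i$. Convexity of $H$ gives
$$p_iH'(1)\le2c(\psi_i-\tilde\psi_i).$$

We have $\tilde\Phi\ge\Phi-p_i/2$. If $\xi_i>2\varepsilon$, then $\Phi(\xi_i-\varepsilon)\ge\kappa\varepsilon^2\ge p_i$ by (19), so $\tilde\xi_i\ge\xi_i-\varepsilon$. In every case, therefore, $\tilde\xi_i\ge\xi_i-2\varepsilon$. Applying (21) to both systems yields $\psi_i-\tilde\psi_i\le2\varepsilon+2\tilde\varepsilon$.

Since $\max_{j\in\mathcal N}\tilde p_j\le\hat p/c$,
$$c^2\tilde\varepsilon^2\le c\big(1+\ln(2/c)\big)\varepsilon^2\le(1+\ln2)\varepsilon^2 .$$
So $c\tilde\varepsilon\le3\varepsilon/2$, and
$$p_iH'(1)\le10\varepsilon.\tag{22}$$

*Step 4: The distribution.* Let $\nu=p_ig_i(1)=1/(\overline\Delta_i-1)$ and $G(z)=1/(1-z+\nu z)=\sum_m(1-\nu)^mz^m$. By (8),
$$Y-G=CY-CY\cdot\nu zG,\qquad C(z):=p_i\,\frac{g_i(1)z-g_i(z)}{1-z}.$$
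The series $C$ has nonnegative coefficients, those of $Y$ lie in $[0,1]$, and $\nu zG$ is a probability generating function. Both $CY$ and $CY\nu zG$ therefore have coefficients in $[0,C(1)]$. Using $g_i=\gamma_iz/(1-\bar\gamma_iH)$ and (22), we get for all $m\ge0$
$$\big|\Pr\{\Delta_i>m+1\}-(1-\nu)^m\big|\le C(1)=p_i\big(g_i'(1)-g_i(1)\big)=\frac{\gamma_i\bar\gamma_i\,p_iH'(1)}{(\gamma_i+\bar\gamma_i\psi_i)^2}\le\frac{10\bar\gamma_i}{\gamma_i}\,\varepsilon .$$
Since $mt(1-t)^{m-1}\le1$ for $0<t<1$, the mean value theorem and (16) give
$$\big|(1-\nu)^m-(1-\nu_i)^m\big|\le\frac{|\nu-\nu_i|}{\min(\nu,\nu_i)}\le\frac{\bar\gamma_i}{\gamma_i}|\psi_i-\xi^*|\le\frac{2\bar\gamma_i}{\gamma_i}\,\varepsilon .$$
Adding the two bounds proves (17).

*Step 5: Critical load.* Let $\gamma_j=\gamma$ and $p_j=\gamma/N$. Then $\xi^*=0$ and $\varepsilon=\sqrt{\gamma/(\bar\gamma N)}$. The stack size is a birth–death chain with transition probabilities
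$$0\to1:\ \gamma,\qquad k\to k+1:\ \bar\gamma\gamma\Big(1-\frac kN\Big)\ \ (k\ge1),\qquad k+1\to k:\ \gamma\Big(\bar\gamma+\frac{\gamma k}N\Big)\ \ (k\ge0).$$
Its stationary idle probability $\omega$ satisfies
$$\frac1\omega=1+\frac1{\bar\gamma}\sum_{k=1}^N\prod_{l=1}^{k-1}\frac{1-l/N}{1+\gamma l/(\bar\gamma N)} .$$
The product is at most $e^{-k(k-1)/(2N)}$, and it tends to $e^{-t^2/(2\bar\gamma)}$ when $k/\sqrt N\to t$. By dominated convergence, the sum is asymptotic to $\sqrt{\pi\bar\gamma N/2}$. Thus $\omega\sim\sqrt{2\bar\gamma/(\pi N)}$.

Letting $x\downarrow1$ in (9) with $S=\mathcal N$ gives $\omega=1-\gamma/(\gamma+\bar\gamma\psi_i)$. Hence
$$\psi_i=\frac{\gamma\omega}{\bar\gamma(1-\omega)}\sim\sqrt{\frac{2\gamma}{\pi}}\;\varepsilon .\qquad∎$$
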